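# Sharp Thresholds for Random 2QBFs and Disjunctive Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Chen–Interian model of random ∀∃ formulas and the controlled model of Amendola, Ricca and Truszczynski each have a sharp threshold at a constant density. We assume that clauses have fixed length, with at least three existential literals, and that the numbers of universal and existential variables are proportional. For these parameters, this settles the threshold problem left open for each model. The result holds for any fixed number of components, and for the corresponding random disjunctive logic programs. The proof has two parts. First, with high probability, every unsatisfiable subformula of a sparse random $K$-CNF formula, $K\ge3$, is likely to become far from satisfiable when a small density of random clauses is added. Second, the values of local max–min games on random permutations converge. We also show that the threshold can depend on the number of components, contrary to an earlier claim.

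## 1 Introduction

Random formulas from a phase transition region are standard benchmarks for solvers. Generators aim at that region by fixing a density, which presumes that the transition stays in one place as the instances grow.

For random $k$-SAT this is now a theorem. Friedgut [17] proved that the transition is sharp, and Ding, Sly and Sun [15] located it for large $k$. Carenini [8] proved that it converges for every $k\ge3$; another proof is in [24]. Panchenko [25] and Achlioptas and Vorobyev [1] have since identified the limit.

Much less is known for quantified boolean formulas (QBFs). Chen and Interian [10] introduced the standard model of random ∀∃ formulas and confined its transition to an interval $[\nu_l,\nu_u]$. Amendola, Ricca and Truszczynski [4] introduced the controlled model, confined its transition to an interval $[\mu_l^{ctd},\mu_u^{ctd}]$, and derived multi-component versions and models of disjunctive programs. They state the equalities $\nu_l=\nu_u$ and $\mu_l^{ctd}=\mu_u^{ctd}$ as open problems. Sharp thresholds are known for quantified XOR formulas [13] and for clauses with one universal and two existential literals [14]. In both cases the inner problem is solvable in polynomial time. A related adversarial version of SAT has been studied with the non-rigorous cavity method [9].

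Two obstacles separate these problems from random $k$-SAT.

First, the universal player selects one of exponentially many subformulas, and the one selected is atypical. It might be unsatisfiable while some assignment violates only one clause, and this might persist over a whole interval of densities. The deletion argument that excludes this for random $k$-SAT [24, 25] concerns typical formulas.

Second, the usual comparison of different sizes by interpolation [6] needs a convexity property that is not available when a maximum is taken over minima.

In this paper we overcome both obstacles. Section 3 deals with the first, for all subformulas at once (Theorem 3.6). Section 4 deals with the second, through a variational formula for max–min games (Theorem 4.5). Section 5 combines them into the main result, Theorem 5.2. For fixed clause lengths with at least three existential literals, it gives
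$$\nu_l=\nu_u\qquad\text{and}\qquad \mu_l^{ctd}=\mu_u^{ctd},$$
and a sharp threshold for every fixed number of components. This includes the clauses with one universal and three existential literals used in the main QBF experiments of [4]. Section 6 transfers the result to programs.

Several ingredients have earlier sources. Section 3 uses the sparsity of small subformulas [11], pinning [12, 22], closures in expanders [2], and entropy compression in the style of Moser and Tardos [23]. Section 4 builds on Bowen's $f$-invariant [7] and on the second-moment approach to typical processes of Backhausz, Bordenave and Szegedy [5]. Entropy along a random order goes back to Kieffer [18]; see also [3]. Our choice of order is inspired by spatial coupling [19], and our use of many independent copies by Subag [26].

## 2 Preliminaries

Logarithms are natural, and *whp* means with probability tending to 1. A random clause has distinct uniformly chosen variables and independent fair signs. We write $\rho(K)$ for the satisfiability threshold of random $K$-SAT [8].

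### 2.1 The models

All QBFs have the form
$$\Phi=\forall X\,\exists Y\,(F_1\vee\dots\vee F_t),\qquad |X|=A,\quad |Y|=E,$$
where the *components* $F_i$ are independent CNF formulas.

- In the model $t\text{-}Q(a,e;A,E;m)$, each component has $m$ independent clauses, each with $a$ literals over $X$ and $e$ literals over $Y$. The case $t=1$ is the Chen–Interian model.
- In the controlled model $t\text{-}Q^{ctd}(k,A,E)$, each component has one clause for each of the $2A$ literals over $X$. That clause consists of the literal and $k-1$ random literals over $Y$.

The number of existential literals per clause, $e$ or $k-1$, is denoted by $K$.

Let $\mathrm{viol}(F,y)$ be the number of clauses of $F$ that $y$ violates, and let $F|\sigma$ be $F$ simplified by a partial assignment $\sigma$. Define
$$\mathrm{cost}(F)=\min_y\mathrm{viol}(F,y),\qquad \mathrm{val}(\Phi)=\max_{x\in\{0,1\}^X}\ \min_{i\le t}\ \mathrm{cost}(F_i|x).$$
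Thus $\Phi$ is false exactly when $\mathrm{val}(\Phi)>0$. Changing one clause changes $\mathrm{val}$ by at most 1.

### 2.2 Probabilistic tools

We use basic properties of entropy, Pinsker's inequality, and the following two facts.

*Bounded differences* [21]. Suppose a function of $O(N)$ independent choices and uniformly random matching edges changes by $O(1)$ when one choice is altered or two edges are switched. Then it deviates from its mean by $sN$ with probability at most $2e^{-\Omega(s^2N)}$.

*Marton's inequality* [20]. If $P$ is a law on $b$ coordinates and $Q$ is a product law, they have a coupling whose expected Hamming distance is at most $\sqrt{b\,D(P\|Q)/2}$.

Sections 3 and 4 are independent of each other, and the notation introduced in each is local to it.

## 3 Unsatisfiable subformulas of a random formula

Fix $K\ge3$ and $\alpha>0$. Let $\mathbf F$ be a random $K$-CNF formula with $m\le\alpha n$ clauses over $n$ variables. We view each clause as $K$ *slots* holding literals. If all slots are filled independently, then with probability bounded away from zero no clause repeats a variable. We may therefore bound failure probabilities in the independent model.

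A *fragment* is obtained by keeping some of the slots and dropping the clauses that keep none. For a set $S$ of clauses, $V(S)$ is its set of variables. The degree of a variable $v$ is $d_v$.

**Lemma 3.1.** *There are $\gamma,M>0$ such that whp:*

*(i) every set $S$ of at most $\gamma n$ clauses of a fragment satisfies $|V(S)|\ge\sum_{C\in S}(|C|-\frac{33}{32})$;*

*(ii) for every $s\in(0,1]$, any set of at most $sn$ variables occupies at most $sn\log(M/s)$ slots.*

*Proof.* If $j$ full clauses violate (i), more than $33j/32$ of their slots repeat an earlier variable. The expected number of such sets is at most
$$\binom mj2^{Kj}(Kj/n)^{33j/32}\le\big(O(1)(j/n)^{1/32}\big)^j.$$
For small $\gamma$, the sum over $j\le\gamma n$ is $o(1)$. Deleting a slot preserves the inequality in (i).

By Chebyshev's inequality, $\sum_v e^{d_v}\le Mn$ whp for a large constant $M$. Jensen's inequality then gives (ii). ∎

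### 3.1 Measuring slack

Let $R_\delta$ consist of $\lfloor\delta n\rfloor$ fresh random $K$-clauses. Let $R_\delta^\circ$ consist of those that share no variable with another clause of $R_\delta$. For a weight $w:\{0,1\}^n\to[0,\infty)$, put
$$\Psi_\delta(w)=\mathbb E\max_y\ w(y)\,e^{-\mathrm{viol}(R_\delta^\circ,y)}.$$
This functional is monotone, positively homogeneous and subadditive. Flipping one variable in the argument of $w$ changes it by a factor at most $e$.

We write $1_l$ for the indicator that the literal $l$ is true. For a formula $G$, we write $\Psi_\delta(G)$ for the value on the indicator of its solutions.

**Lemma 3.2.** *For all $\delta,b>0$ there is $\theta\in(0,1)$ such that the following holds for large $n$. Let $\Psi\le\Psi_\delta$ be monotone, positively homogeneous and subadditive. If $0\le w\le1$ and $\Psi(w)\ge e^{-\theta n}$, then fewer than $bn$ literals satisfy $\Psi(w1_l)<\theta\Psi(w)$.*

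*Proof.* Let $U$ be any set of at least $bn$ literals. The number of clauses of $R_\delta^\circ$ contained in $U$ has mean at least $3cn$, for some $c=c(K,\delta,b)>0$. By bounded differences it is at least $2cn$, except with probability $e^{-c'n}$.

Let $W$ be the set of assignments that make fewer than $cn$ literals of $U$ true. For small $\theta$,
$$\Psi(1_W)\le e^{-cn}+e^{-c'n}\le\Psi(w)/2.$$
Hence $\sum_{l\in U}\Psi(w1_l)\ge cn\,\Psi(w1_{W^c})\ge cn\,\Psi(w)/2$. So some $l\in U$ has $\Psi(w1_l)\ge c\Psi(w)/4$. ∎

**Lemma 3.3.** *For every $\eta'>0$ there is $\eta\in(0,\eta')$ such that the following holds for large $n$. If a fragment $G$ satisfies $\mathbb P(\mathrm{cost}(G\wedge R_\delta)\le\eta n)\ge1/2$, then $\Psi_\delta(G-D)\ge e^{-\eta'n}$ for some set $D$ of at most $\eta n$ clauses.*

*Proof.* The sum of $\Psi_\delta(G-D)$ over all such $D$ is at least $e^{-\eta n}/2$. It has $e^{O(\eta\log(1/\eta))n}$ terms. ∎

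### 3.2 Adding a few clauses

Call a fragment *wide* if its clauses have length at least 2 and every set $S$ of at most $\gamma n/2$ of them satisfies
$$|V(S)|\ge\sum_{C\in S}\Big(\frac{|C|}2+\frac1{40}\Big).$$
The point of the next result is that $\varepsilon$ does not depend on $\eta$.

**Proposition 3.4.** *For every $\delta>0$ there is $\varepsilon>0$ such that, for every $\eta>0$, the following holds whp. Let $G_1$ be any wide fragment with at most $\varepsilon n$ clauses of length 2. Suppose that deleting at most $\varepsilon n$ clauses leaves a formula $G_0$ with $\Psi_\delta(G_0)\ge e^{-\varepsilon n}$. Then $\mathrm{cost}(G_1)\le\eta n$.*

*Proof.* We choose constants in this order:

1. a small $b$;
2. $\theta=\theta(\delta,b)$ from Lemma 3.2;
3. a small $\varepsilon$;
4. given $\eta$, large $\Delta,\beta$ and a small $\tau$;
5. a small $\zeta$;
6. a large even $T$.

Constants in $O(\cdot)$ do not depend on $\varepsilon$ or on later choices.

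Delete from $G_0$ and $G_1$ all clauses containing a variable of degree above $\Delta$. By Lemma 3.1(ii), these number at most $\eta n/4$. From now on degrees refer to $G_1$. Put $w_G=e^{-\beta\,\mathrm{viol}(G,\cdot)}$.

**Step 1: pinning.** Let $l_1,\dots,l_T$ be independent uniform literals, and set
$$\Psi(w)=\mathbb E\,\Psi_\delta(w1_{l_1}\cdots1_{l_T}).$$
For a prefix $a=(l_1,\dots,l_j)$, let $\Psi_a$ be the same expectation conditioned on $a$. The *$G$-law* of $a$ is obtained by drawing $j$ uniformly from $\{0,\dots,T/2-1\}$ and then $a$ with probability proportional to $\Psi_a(w_G)$.

By convexity, $\Psi_a(w)\ge2^{-T}\Psi_\delta(w1_{l_1}\cdots1_{l_j})$. So outcomes in which a later literal uses a given variable contribute a vanishing share of $\Psi_a(w)$. For large $n$, flipping a variable outside $a$ therefore changes $\Psi_a$ by a factor at most 3. Also, for consistent $a$, the ratio $\Psi_a(w_G)/\Psi(w_G)$ is bounded below independently of $n$.

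Consider one slot of a clause $C\in G$. Let $H=G-C$, let $X$ be the set of variables in the other slots of $C$, and let $X^+$ consist of $X$ and all variables of clauses of $H$ that meet $X$.

A *local weight* has the form $w_{H'}\prod_{l\in L}1_l$. Here $H'$ arises from $H$ by deleting some clauses that meet $X$, and $L$ is a consistent set of literals over $X^+$.

Call a literal $l$ *$a$-stable* for the slot if neither $a$ nor $l$ uses $X^+$ and, for every local weight $w$ and both $l'\in\{l,\bar l\}$,
$$\frac14\le\frac{\Psi_a(w1_{l'})/\Psi_a(w)}{\Psi_a(w_H1_{l'})/\Psi_a(w_H)}\le4.\tag{1}$$

We claim that, for $a$ drawn from the $H$-law and $l$ uniform, instability has probability at most $\zeta^2$.

Let $\mathsf P_w$ be the exchangeable law on $T+1$ literals proportional to $\Psi_\delta(w\prod_i1_{l_i})$. We have
$$\Psi_a(w)\le\Psi_a(w1_l)+\Psi_a(w1_{\bar l})\le2\Psi_a(w).$$
So the density of $l_{j+1}$ given $a$, relative to the uniform law, is between 1 and 2 times $\Psi_a(w1_l)/\Psi_a(w)$. Likewise, the law of $a$ under $\mathsf P_{w_H}$ is within a factor 2 of the $H$-law.

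Under $\mathsf P_{w_H}$, the entropy of $l_{j+1}$ given $l_1,\dots,l_j$ thus lies in $[\log n,\log2n]$. Consecutive differences of these entropies equal $I(l_{j+1};l_{j+2}\mid l_1,\dots,l_j)$, so this information averages $O(1/T)$ over $j$. Apply Pinsker's inequality. Outside a set of prefixes of probability $o_T(1)$, the frequency of any fixed set of literals among the remaining coordinates has conditional variance $o_T(1)$.

The prefix avoids $X^+$ whp. In that case, flipping variables shows that $\mathsf P_w(\cdot\mid a)\le B\,\mathsf P_{w_H}(\cdot\mid a)$ for some $B=B(K,\beta,\Delta)$. By the variance bound, the one-coordinate marginals of these two laws are $o_T(1)$-close in total variation. Their densities are bounded below in terms of $\beta$ and $\Delta$, except at boundedly many literals. They are therefore within a factor 2 at all but an $o_T(1)$ fraction of the literals. The number of local weights is bounded independently of $T$, so the claim follows.

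Call the slot, and its clause, *exceptional* if the literal in the slot is unstable with probability above $\zeta$ under the $H$-law. If $H$ has a degree above $\Delta$, the slot is not exceptional by convention. Given the other slots, a uniform literal makes the slot exceptional with probability at most $\zeta$.

**Step 2: local costs.** Fix a consistent prefix $a$ and a set of clauses $G\subseteq G_1$ with
$$\Psi(w_G)\ge e^{-\theta n/2},\qquad |G_1\setminus G|\le(2\alpha+2)\varepsilon n.\tag{2}$$
Call a variable *regular* if it is outside $a$ and all slots of all clauses of $G$ containing it hold $a$-stable literals. Let $Z$ count the other variables. The $G$-law and the $(G-C)$-law differ by a factor at most $e^\beta$. Hence, under the $G$-law,
$$\mathbb E_aZ\le K\cdot\#\{\text{exceptional clauses of }G\}+K^2e^\beta\zeta m+T.\tag{3}$$

For $C\in G_1$ and a literal $l\in C$ on the variable $v$, define
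$$p_{C,v}=\min\Big\{\beta,\ \log\frac{\Psi_a(w_{G-C})}{\Psi_a(w_{G-C}1_l)}\Big\},\qquad q_{C,v}=\min_{u\in V(C)\setminus\{v\}}p_{C,u}.$$
Put $q_C=\min_vp_{C,v}$ and $q_C^*=\max_vq_{C,v}$. For a set $S$ of clauses, put $\|S\|=\sum_{C\in S}q_C^*$. We can either pay $\beta$ for $C$ or satisfy one of its literals, so
$$\Psi_a(w_{G+C})\ge e^{-q_C}\Psi_a(w_{G-C}).\tag{4}$$

Let $v$ be regular, let $l$ be a literal on $v$, and let $G^v$ be $G$ without the clauses containing $v$. For any set $\mathcal C$ of those clauses,
$$\log\frac{\Psi_a(w_{G^v})}{\Psi_a(w_{G^v+\mathcal C}1_l)}=\sum_{C\in\mathcal C:\ \bar l\in C}q_{C,v}+O(d_v+1).\tag{5}$$
Indeed, imposing $l$ on $w_{G^v}$ costs a bounded factor. The other variables of $\mathcal C$ are distinct, by stability. Fix their values one at a time. By (1), each value costs the same factor as it does in $G-C$, up to a factor 4, and the cheaper value of a variable costs at most a factor 2 there. Maximizing over the at most $2^{Kd_v}$ patterns, and using monotonicity and subadditivity, gives (5).

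In particular, for $C\in G_1$ and regular $v\in V(C)$,
$$p_{C,v}\le\sum_{C'\in G-C:\ v\in V(C')}q_{C',v}+O(d_v).\tag{6}$$

**Step 3: small sets carry little cost.** Put $\xi(s)=(\log(1/s))^{-2}$. We claim that, for $s$ below a constant depending only on $K$ and $\alpha$,
$$|S|\le sn\quad\Longrightarrow\quad\|S\|\le\xi(s)(\|G_1\|+n)+O(\beta Z).\tag{7}$$

Let $|S|\le\gamma n/2$. By wideness and the fractional form of Hall's theorem, there are weights $\omega_{C,v}\ge0$, for $C\in S$ and $v\in V(C)$, with
$$\sum_v\omega_{C,v}=|C|/2+1/40,\qquad\sum_C\omega_{C,v}\le1.$$
They satisfy
$$\sum_v\omega_{C,v}\,p_{C,v}-\sum_v(1-\omega_{C,v})\,q_{C,v}\ge q_C^*/40.\tag{8}$$
By integration over level sets, it suffices to check (8) when each $p_{C,v}$ is 0 or 1. With no zero, the left side is $1/20$. With one zero, it is $|C|/2+1/40-1\ge1/40$. With more zeros, all $q_{C,v}$ vanish.

Let $N(S)$ be the set of clauses of $G_1$ that meet $V(S)$. Sum (6) with the weights $\omega$ and use (8). This gives
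$$\|S\|\le40K\,\|N(S)\setminus S\|+O(|N(S)|+\beta Z).$$
Thus $\|S\|\le\lambda\|N(S)\|+O(|N(S)|+\beta Z)$, where $\lambda=40K/(40K+1)$.

By Lemma 3.1(ii), a set of at most $sn$ clauses has at most $\sqrt s\,n$ clauses after $j=\Omega(\log(1/s)/\log\log(1/s))$ applications of $N$. Iterating $j$ times proves (7), because $\lambda^j+O(\sqrt s)\le\xi(s)$ for small $s$.

**Step 4: the total cost is linear.** Call a variable *frozen* if one of its literals satisfies $\Psi_a(w_G1_l)<\theta\Psi_a(w_G)$. By Lemma 3.2, fewer than $bn$ variables are frozen.

Let $\mathcal B$ consist of the clauses of $G_1$ that lie outside $G$, have length 2, or contain a frozen variable. For small $b$ and $\varepsilon$ we have $|\mathcal B|\le sn$ with $(2K+1)\xi(s)\le1/2$. Call a clause *ordinary* if it is outside $\mathcal B$ and all its variables are regular.

Let $C$ be ordinary. For $l\in C$ we have $w_{G-C}1_l=w_G1_l$. So (4) gives
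$$q_C^*\le q_C+\log(1/\theta).\tag{9}$$
For distinct $l,l'\in C$, inequalities (1) and (4) give
$$\Psi_a(w_G1_l1_{l'})\le4e^{-q_C}\Psi_a(w_G).$$

Weight each outcome in the expectation defining $\Psi_a(w_G)$ by the value of its maximum, and let $y$ be a maximizer. Any event $W$ then has probability at most $\Psi_a(w_G1_W)/\Psi_a(w_G)$. Since $qe^{-q}\le1$, there is an assignment $y$ with
$$\sum_{C\text{ ordinary}}q_C\cdot1[y\text{ satisfies at least two literals of }C]=O(n).\tag{10}$$

We now count $\Sigma=\sum_{C\in G}\sum_{v\in V(C)}\pm q_{C,v}$ in two ways. The sign is plus when the literal of $v$ in $C$ is false under $y$.

By (5), applied to both literals, a regular variable that is not frozen contributes $O(d_v+1)$. Hence
$$\Sigma\le K\|\mathcal B\|+O(n+\beta\Delta Z).$$

An ordinary clause has at least three literals. If at most one is true, the clause contributes at least $q_C^*-O(1)$, by (9). The other ordinary clauses are controlled by (10). Hence
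$$\Sigma\ge\|G_1\|-(K+1)\|\mathcal B\|-O(n+\beta\Delta Z).$$

Together with (7) for $\mathcal B$, these bounds give $\|G_1\|=O(n+\beta\Delta Z)$.

Put $\phi(G)=-\log\Psi(w_G)$. By (4) and Jensen's inequality, $\phi(G+C)-\phi(G)\le\mathbb E_aq_C$ for $C\notin G$. So if (2) holds and $|G_1\setminus G|\le sn$, then (7) gives
$$\sum_{C\in G_1\setminus G}\big(\phi(G+C)-\phi(G)\big)=O\big(\xi(s)n+\beta\Delta\,\mathbb E_aZ\big).\tag{11}$$

**Step 5: inserting the clauses.** Give the clauses independent arrival times. A clause of $G_1\setminus G_0$ arrives at a uniform time in $(0,1)$. A clause of $G_0$ does so with probability $\varepsilon$, and otherwise is present at time 0. Let $G(u)$ be the formula at time $u$, and put $\zeta'=(\log(1/\zeta))^{-1/2}$.

Fix the slots of $G_0$ and $G_1$ and the times, and expose the literals in order of arrival. The probability that more than $\zeta'n$ clauses are exceptional when they arrive, at a positive time, is at most $2^m(K\zeta)^{\zeta'n}$. For small $\zeta$ this beats the $2^{O(n)}$ choices of slots. So whp, for all choices of $G_0$ and $G_1$, the mean of this number over the times is at most $2\zeta'n$.

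Every arrival time has density at least $\varepsilon$ on $(0,1)$. Therefore
$$\int_0^1\mathbb E\,\#\{\text{exceptional clauses of }G(u)\}\,du\le2\zeta'n/\varepsilon.$$

For $u\le1-\tau$, at most $(2\alpha+2)\varepsilon(1-u)n$ clauses are missing, except with exponentially small probability. Each missing clause arrives at rate $1/(1-u)$. Hence (3) and (11) give
$$\mathbb E\min\{\phi(G(1-\tau)),\theta n/2\}\le\varepsilon n+T+O(n)\int_0^1\xi\big((2\alpha+2)\varepsilon u\big)\frac{du}u+o_\zeta(1)\,n.$$
The integral tends to 0 with $\varepsilon$, so we can make the right side at most $\theta n/4$.

For some choice of times, therefore, $\phi(G(1-\tau))<\theta n/2$ and $O(\tau n)$ clauses are missing. Then $\mathrm{cost}(G_1)\le\theta n/\beta+O(\tau n)\le\eta n/2$. Restoring the clauses deleted at the start completes the proof. ∎

### 3.3 From few violations to none

Let $F$ be a set of clauses of $\mathbf F$, and assume the conclusions of Lemma 3.1. A partial assignment $\sigma$ is *safe* if every set $S$ of at most $\gamma n/2$ clauses of $F|\sigma$ satisfies $|V(S)|\ge\frac54|S|$. The empty assignment is safe.

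We *extend* a safe $\sigma$ at a clause $C\in F|\sigma$ as follows.

1. Make the first literal of $C$ true.
2. In the resulting formula, choose a set $S$ minimizing $|V(S)|-\frac54|S|$ among sets of at most $3\gamma n/4$ clauses. Take it inclusion-minimal among the minimizers.
3. Assign the variables of $V(S)$ so as to satisfy $S$.

**Lemma 3.5.** *Starting from the empty assignment, any $j\le\gamma n/12$ successive extensions can be carried out, and they preserve safety. They assign at most $4j$ variables. At least $j/2$ slots of the $j$ clauses at which we extended hold unassigned variables. Within one extension, every newly assigned variable is connected to the first through clauses of $S$ and newly assigned variables.*

*Proof.* We use induction on $j$. Let $c$ be the total size of the $j$ sets $S$. The first $j-1$ have total size at most $2j$, so $j+c\le\gamma n$.

At most $j+\frac54c$ variables are to be assigned, and they include all original variables of the $c$ clauses. Lemma 3.1(i) gives $\frac{63}{32}c\le j+\frac54c$. So $c\le2j$, and at most $4j$ variables are assigned.

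Before step 1, every nonempty subset of the latest $S$ had more variables than clauses. After step 1 it has at least as many. By Hall's theorem, $S$ is satisfiable. A set violating safety after step 3 could be added to $S$ and would lower the minimum.

The $j+c$ original clauses contain at least $\frac{63}{32}(j+c)-j-\frac54c\ge j/2$ unassigned variables. These all lie in the $j$ clauses at which we extended.

Finally, by inclusion-minimality, each connected component $S'$ of $S$ has $|V(S')|<\frac54|S'|$. So it lost a variable in step 1. ∎

**Theorem 3.6.** *For all $K\ge3$ and $\alpha,\delta>0$ there is $\eta>0$ such that whp every unsatisfiable set $F$ of clauses of $\mathbf F$ satisfies*
$$\mathbb P_{R_\delta}\big(\mathrm{cost}(F\wedge R_\delta)>\eta n\big)>1/2.$$

*Proof.* Take $\gamma$ and $\varepsilon$ from Lemma 3.1 and Proposition 3.4, for density $\alpha+1$. Choose $\kappa\le\min\{\varepsilon/3,\gamma/12,1/8\}$ so small that any $4\kappa n$ variables meet at most $\varepsilon n/3$ clauses. Take $\eta$ from Lemma 3.3 with $\eta'=\varepsilon/3$.

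Call $F$ *loose* if the displayed inequality fails. Then $\Psi_\delta(F-D_0)\ge e^{-\varepsilon n}$ for some $D_0$ with $|D_0|\le\varepsilon n/3$. We show that whp every loose $F$ is satisfiable.

Let $\sigma$ be safe and assign at most $4\kappa n$ variables. Then $G_1=(F|\sigma)\wedge R_\kappa$ is a wide fragment of $\mathbf F\wedge R_\kappa$. To check this, add $1/5$ of the safety inequality to $4/5$ of Lemma 3.1(i).

Let $G_0$ consist of the clauses of $F-D_0$ untouched by $\sigma$, and apply Proposition 3.4 to $\mathbf F\wedge R_\kappa$. Together with Lemma 3.3, it shows that for every $\eta_1>0$ the formula $\mathbf F$ whp has the following property.

(∗) For every loose $F$ and every such $\sigma$, there is a set $D$ of at most $\eta_1n$ clauses with $\Psi_\kappa((F|\sigma)-D)\ge e^{-\eta_1n}$.

Choose a small $b$, then $\theta=\theta(\kappa,b)$ from Lemma 3.2, and then a small $\eta_1\le\theta/2$.

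**A repair procedure.** The procedure keeps a safe $\sigma$, initially empty, and a queue of clauses of $F|\sigma$. Let $H$ be the set of clauses of $F|\sigma$ outside the queue. A *reset* replaces the queue by a set $D$ from (∗). A *step* examines the first clause $C$ in the queue.

- If some $l\in C$ has $\Psi_\kappa(H\wedge l)\ge\theta\Psi_\kappa(H)$, move $C$ to $H$.
- Otherwise extend $\sigma$ at $C$. Drop the satisfied clauses, and move the newly shortened clauses of $H$ to the queue.

Clauses that enter the queue together do so in index order. We reset at the start and after every $\lfloor\theta n/(2\log(1/\theta))\rfloor$ steps. An extension only removes clauses from $H$, so $\Psi_\kappa(H)\ge e^{-\theta n}$ throughout.

If the queue empties, $F$ is satisfiable. Otherwise we stop after $j=\lfloor\kappa n\rfloor$ extensions and call the run a *failure*.

Apart from resets, clauses enter the queue at most $Km$ times. For small $\eta_1$, the number of resets is therefore bounded in terms of $K,\alpha,\theta$. There are then at most $Km+n$ steps, and all the sets $D$ can be listed with $n$ bits.

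**Failure is unlikely.** The *record* of a failed run contains the indices of $F$ and of the sets $D$, one bit for each step, and instructions for each extension.

To replay an extension, read the first literal of $C$ and find all slots holding its variable. For each clause found, the instructions mark the slots whose variables are assigned in this extension, and give their values. Read those slots and continue in the same way. By Lemma 3.5 this finds all newly assigned variables.

Each variable is assigned once. So records have length at most $cn$, where $c$ depends only on $K$ and $\alpha$.

Fix a record and replay it on independent random slots. The replay reveals exactly the slots holding assigned variables. It determines, as sets of slots, the clauses $C_1,\dots,C_j$ at which we extended and the formulas $H_1,\dots,H_j$ at those moments. Given the replay, the unrevealed slots are independent and uniform over at least $n$ literals.

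Suppose the record is that of an actual failure. Then the $C_i$ have at least $j/2$ unrevealed slots. By Lemma 3.2, each such slot of $C_i$ holds one of fewer than $bn$ literals determined by $H_i$. Moreover, $H_i$ contains none of $C_1,\dots,C_i$.

Expose all other clauses first, and then $C_j,C_{j-1},\dots,C_1$. This shows that the record describes an actual failure with probability at most $b^{j/2}$. For small $b$, a union bound over the at most $2^{cn+1}$ records completes the proof. ∎

## 4 Max–min games on random permutations

Let $\Gamma$ be the free group on $s_1,\dots,s_d$, viewed as a tree with edges $\{g,gs_i\}$. Let $B_r$ be the ball of radius $r\ge1$ about the identity $1$, and put $B_r^i=B_r\cap s_iB_r$.

A *process* is a random function from $\Gamma$ to a finite alphabet whose law is invariant under left multiplication. Processes considered together are jointly invariant. For a fixed alphabet, their laws form a compact space in the weak topology.

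Let $\pi$ be a tuple of $d$ independent uniform permutations of $[N]$. It defines a right action of $\Gamma$. For a labelling $\mathbf x$ of $[N]$, the *name* of $v$ is $(\mathbf x(vg))_{g\in\Gamma}$, and its *$r$-name* is the restriction to $B_r$. The empirical law $L(\mathbf x)$ of the names is the law of a process.

We view $\pi$ as matching each *tail* $(v,i)$ to the *head* $(vs_i,i)$. Suppose each point $v$ carries a pattern $Y_v$ on $B_r$. The *colour* of the tail $(v,i)$ is $(Y_v(g))_{g\in B_r^i}$. The colour of the head $(w,i)$ is $(Y_w(s_i^{-1}g))_{g\in B_r^i}$.

Names give equal colours at the two ends of each edge. Conversely, suppose colours agree on all edges within distance $r$ of $v$. Then, by induction on word length, $Y_v$ is the $r$-name of $v$ for the labelling by central symbols.

### 4.1 Two entropies

Let $u:\Gamma\to\mathbb R$ be a random *height* function with $u(1)=0$ and independent increments along edges, uniform on $[-1,1]$. Let $P=\{g:u(g)<0\}$. Define
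$$\Sigma_r(y\mid x)=H(y_{B_r}\mid x)-\sum_iH(y_{B_r^i}\mid x),\qquad h(y\mid x)=\inf_r\mathbb E_u\,H(y_{B_r}\mid y_{PB_r},x).$$
The conditioning is on the whole process $x$. Call $y$ *admissible over* $x$ if $\Sigma_r(y\mid x)\ge h(y\mid x)$ for every $r$. Constant processes are admissible.

**Lemma 4.1.** *(i) Every process $z$ satisfies $\Sigma_k(z\mid x)\le\mathbb E_uH(z_1\mid z_{P\cap B_k},x)$. Consequently $\inf_r\Sigma_r(y\mid x)\le h(y\mid x)$.*

*(ii) Every process $(x,y)$ extends to a process $(x,y,y')$ such that $(x,y')$ has the law of $(x,y)$, the process $y'$ is admissible over $(x,y)$, and $h(y'\mid x,y)=h(y\mid x)$.*

*Proof.* (i) Apply the chain rule in order of height, and translate each term to the identity. This gives
$$\Sigma_k(z\mid x)=\sum_{g\in B_k}\mathbb EH(z_1\mid z_{P\cap gB_k},x)-\sum_{\{g,g'\}}\mathbb EH(z_1\mid z_{P\cap gB_k\cap g'B_k},x),$$
where the second sum is over the edges of $B_k$. Pair each $g\ne1$ with its edge towards the identity. Each pair contributes at most 0, which proves the inequality.

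For the consequence, take $z_g=y_{gB_r}$. Then $\Sigma_k(z\mid x)=\Sigma_{k+r}(y\mid x)$, and we let $k\to\infty$.

(ii) Modulo null sets, define the remote past
$$\mathcal T=\bigcap_j\sigma\big(x,\ y_g:u(g)<-j\big).$$
Changing finitely many increments changes heights by a bounded amount, so it does not change $\mathcal T$. Apply Kolmogorov's zero–one law to the conditional expectations of a countable dense family of functions. It shows that $\mathcal T$ is the same for almost every $u$. In particular, $\mathcal T$ is $\Gamma$-invariant.

Fix $r$ and put $z_g=y_{gB_r}$. Since increments are bounded, $z$ has the same remote past as $y$. For $\epsilon>0$, define levels $\ell(g)=\lfloor u(g)/\epsilon+U\rfloor$, with $U$ uniform on $[0,1)$. Up to an additive constant, $\ell$ has an invariant law. For finite $S$ and any $W\subseteq\Gamma$, put
$$J(S,W)=\mathbb E\sum_{j\in\mathbb Z}I\big(z_S;\,z_{W\cap\{\ell=j\}}\ \big|\ z_{\{\ell<j\}},x\big).$$
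The sum is always at most $H(z_S)$, and it increases with $S$.

Let $S$ be a vertex or an edge. Let $W_1,W_2,\dots$ be the singletons of $S$ and the components of its complement. Reveal $z$ level by level, and within a level in the order $W_1,W_2,\dots$. The total information gained about $z_S$ is $H(z_S\mid\mathcal T)$.

The part gained from $W_p$ is exactly the sum defining $J(S,W_p)$, after the heights on $W_1\cup\dots\cup W_{p-1}$ are lowered by $\epsilon$. This lowering shifts boundedly many increments by $\epsilon$, so it changes their law by $O(\epsilon)$ in total variation. Thus
$$H(z_S\mid\mathcal T)=\sum_pJ(S,W_p)+O(\epsilon).$$

Put $J_0=J(\{1\},\{1\})$, and note that $J_0\ge h(y\mid x)$. For each of the $2d$ neighbours $s$ of the identity, put $J_s=J(\{1\},W)$, where $W$ is the branch through $s$. Up to $O(\epsilon)$, monotonicity and invariance give
$$H(z_1\mid\mathcal T)=J_0+\sum_sJ_s,\qquad H(z_1,z_{s_i}\mid\mathcal T)\ge2J_0+\sum_{s\ne s_i}J_s+\sum_{s\ne s_i^{-1}}J_s.$$
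By submodularity of entropy,
$$\Sigma_r(y\mid\mathcal T)\ge\sum_iH(z_1,z_{s_i}\mid\mathcal T)-(2d-1)H(z_1\mid\mathcal T)\ge J_0-O(\epsilon).$$
Letting $\epsilon\to0$ gives $\Sigma_r(y\mid\mathcal T)\ge h(y\mid x)$.

Now let $y'$ be a conditionally independent copy of $y$ given $\mathcal T$. Entropies of $y'$ given $(x,y)$ equal those of $y$ given $\mathcal T$. Since $\sigma(x)\subseteq\mathcal T\subseteq\sigma(x,y_P)$, we get $h(y'\mid x,y)=h(y\mid x)$. Admissibility follows. ∎

### 4.2 Counting labellings

Let
$$f(x)=\inf_{\mathcal O}\ \limsup_N\frac1N\log\mathbb E\,\#\{\mathbf x:L(\mathbf x)\in\mathcal O\},$$
where $\mathcal O$ ranges over neighbourhoods of the law of $x$. An *extension of $\mathbf x$ in $\mathcal O$* is a labelling $\mathbf y$ with $L(\mathbf x,\mathbf y)\in\mathcal O$.

The $R$-names of $\mathbf x$ divide tails and heads into *classes*, according to generator and colour. A class $\kappa$ has $n_\kappa$ tails and $n_\kappa$ heads. Given these names, $\pi$ has the uniform law $Q$ on class-preserving matchings.

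Suppose a further colouring gives colour $c$ to $n_{\kappa,c}$ tails and $n_{\kappa,c}$ heads of class $\kappa$. Under $Q$, all edges join equal colours with probability
$$\prod_\kappa\frac{\prod_cn_{\kappa,c}!}{n_\kappa!}.\tag{12}$$

**Lemma 4.2.** *(i) For every $r$, we have $f(x,y)\le f(x)+\Sigma_r(y\mid x)$.*

*(ii) For every $\epsilon>0$ there is a neighbourhood $\mathcal O$ of $(x,y)$ with the following property. For every $c$ and all large $N$, the probability that some $\mathbf x$ has more than $e^{N(h(y|x)+\epsilon)}$ extensions in $\mathcal O$ is at most $e^{-cN}$.*

*Proof.* Fix an empirical law of $(x_{B_R},y_{B_r})$; there are polynomially many. Count the assignments of patterns with this law, and use (12). Under $Q$, the expected number of corresponding labellings $\mathbf y$ is at most
$$\exp\Big(N\Big[H(y_{B_r}\mid x_{B_R})-\sum_iH(y_{B_r^i}\mid x_{B_R^i})\Big]+o(N)\Big).\tag{13}$$
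The bracket is continuous in the law and tends to $\Sigma_r(y\mid x)$ as $R\to\infty$. This proves (i).

For (ii), write $h=h(y\mid x)$, and choose $r,k,R$ with
$$\mathbb EH(y_{B_r}\mid y_{(P\cap B_k)B_r},x_{B_R})<h+\epsilon/2.$$
Let $\mathcal O$ be the set of laws satisfying this inequality.

Given $\mathbf x$ and $p$ extensions in $\mathcal O$, label each point by its $R$-name in $\mathbf x$ and its $r$-names in the extensions. By Lemma 4.1(i) and subadditivity, the empirical process $z$ of this labelling has $\Sigma_k(z)\le c_0+p(h+\epsilon/2)$, with $c_0$ independent of $p$.

By (13) with trivial conditioning, the expected number of such tuples is at most $e^{N(c_0+p(h+\epsilon/2))+o(N)}$. Apply Markov's inequality with $p$ large. ∎

### 4.3 Extending every labelling

The next result says that the second player can answer every labelling, however atypical it is.

**Proposition 4.3.** *Let $y$ be admissible over $x$, let $\mathcal O$ be a neighbourhood of $(x,y)$, and let $\epsilon_0>0$. There is a neighbourhood $\mathcal O'$ of $x$ such that whp every $\mathbf x$ with $L(\mathbf x)\in\mathcal O'$ has at least $e^{N(h(y|x)-\epsilon_0)}$ extensions in $\mathcal O$.*

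*Proof.* Call $(\pi,\mathbf x)$ *bad* if $\mathbf x$ has too few extensions, and suppose the statement fails. By diagonalization, there is a sequence $N\to\infty$ with radii $R\to\infty$ and empirical laws $\lambda$ of $R$-names such that:

- there are at most $\log N$ possible $R$-names;
- $\lambda$ is within $o(1)$ of the law of $x_{B_R}$ in total variation;
- the expected number of bad $\mathbf x$ with empirical law $\lambda$ is at least $e^{-o(N)}$.

Fix an assignment of $R$-names with empirical law $\lambda$, with its labelling $\mathbf x$ and its law $Q$. Consider an event invariant under renaming the points. By symmetry, its $Q$-probability is the expected number of labellings with law $\lambda$ that satisfy it, divided by the expected number of all labellings with law $\lambda$. The denominator lies between $e^{-o(N)}$ and $e^{O(N)}$.

Hence $Q(\text{bad})\ge e^{-O(N)}$, and Lemma 4.2(ii) also holds under $Q$. Let $\pi^*$ have law $Q(\cdot\mid\text{bad})$.

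**Step 1: approximating $\pi^*$ in boundedly many rounds.** Fix $\delta>0$. Reveal the edges of $\pi^*$ in a uniformly random order of tails. Consider the law of the $j$-th head given its tail and the earlier edges. Let $D_j$ be its expected divergence from the uniform law on its whole class.

By exchangeability, $D_j$ is nondecreasing. Also
$$\sum_jD_j=\sum_\kappa n_\kappa\log n_\kappa-H(\pi^*)=O(N).$$
So $D_j=O(1/\delta)$ for $j\le(d-\delta)N$.

Cut these indices into $\ell_0$ nearly equal batches. Consider a batch starting at $j_0$, and condition on its tails and on the earlier edges. The divergence of its heads from the product of their marginals has mean $\sum_j(D_j-D_{j_0})$, summed over the batch. Over all batches these means total $O(N/(\delta\ell_0))$.

By Marton's inequality, we can couple the true heads with *proposals* that are conditionally independent within each batch. The expected number of disagreements is $O(N/\sqrt{\delta\ell_0})$.

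Cancel a proposal if its conditional probability exceeds $\Lambda/n_\kappa$, or if $n_\kappa<\sqrt N$. This affects $O(N/(\delta\log\Lambda))+o(N)$ proposals on average. Also cancel each proposal independently with probability $\delta$. Each head accepts the first surviving proposal it receives.

A *round* thus has the following form. Given the history, certain unmatched tails $v$ propose independently, in a given order. Each uses a subprobability vector $\rho_v$ on the unmatched heads of its class, with
$$\sum_w\rho_v(w)\le1-\delta,\qquad\rho_v(w)\le\Lambda/n_\kappa.$$
The history includes the earlier batches of $\pi^*$, the earlier proposals, and the tails of the current batch.

Let $\pi^{(\ell)}$ consist of the edges accepted in the first $\ell$ rounds, completed uniformly within classes. A correct surviving proposal is lost only if an incorrect one took its head. So for large $\ell_0$ and $\Lambda$, the matchings $\pi^{(\ell_0)}$ and $\pi^*$ differ in $O(\delta N)$ edges on average.

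To bound the probability of a given matching, sum over the rounds in which its edges could be created. Use $\rho_v\le\Lambda/n_\kappa$ for accepted edges, and $1/j!\le e^{n_\kappa}n_\kappa^{-j}$ for the completion. This shows that the law of $\pi^{(\ell)}$ is at most $e^{O(N)}Q$. So Lemma 4.2(ii) holds for $\pi^{(\ell)}$ too.

**Step 2: reduction to a first moment.** Call $\mathbf y$ an *$(r,\gamma)$-model* if the joint empirical law of the $R$-names of $\mathbf x$ and the $r$-names of $\mathbf y$ is within $\gamma$, in total variation, of the law of $(x_{B_R},y_{B_r})$. We prove the following by induction on $\ell$, writing $h=h(y\mid x)$.

(H$_\ell$) For every $y$ admissible over $x$ and all $r,\gamma$, whp $\pi^{(\ell)}$ has at least $e^{N(h-\gamma)}$ $(r,\gamma)$-models.

For small $\delta$, statement (H$_{\ell_0}$) contradicts the badness of $\pi^*$.

Let $Z$ count the $(r,\gamma)$-models on $\pi^{(\ell)}$. Condition on the history at the start of round $\ell$, which is empty for $\ell=0$. It suffices to show, for all $r$ and $\gamma$, that whp
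$$\mathbb E[Z\mid\text{history}]\ge e^{N(h-\gamma)}.\tag{14}$$

To see this, fix $r_0$ and a small $\epsilon$. Choose $r\ge r_0$ and $\gamma\le\epsilon$ so that all models lie in the neighbourhood from Lemma 4.2(ii). Then whp values of $Z$ above $e^{N(h+\epsilon)}$ contribute negligibly to (14). Hence $Z\ge e^{N(h-2\epsilon)}$ with conditional probability at least $e^{-3\epsilon N}$.

Changing one proposal changes boundedly many accepted edges, and the completions can be coupled to differ in boundedly many edges. By bounded differences, $\pi^{(\ell)}$ is whp within $O(\sqrt\epsilon N)$ edges of a matching with that many models. The same labellings are $(r_0,O_{r_0}(\sqrt\epsilon))$-models on $\pi^{(\ell)}$. This gives (H$_\ell$).

For $\ell=0$, there are $\exp(NH(y_{B_r}\mid x)-o(N))$ assignments of patterns on $B_r$ whose joint empirical law with the $R$-names is asymptotically correct. In each, recolouring $o(N)$ heads equalizes the colour counts of tails and heads in every class. By (12), all but $o(N)$ edges join equal colours with probability at least
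$$\exp\Big(-N\sum_iH(y_{B_r^i}\mid x)-o(N)\Big).$$
The central symbols then form an $(r,o(1))$-model, and each model arises at most $e^{o(N)}$ times. Admissibility gives (14).

**Step 3: many models are balanced.** Assume (H$_\ell$), and fix $y,r,\gamma$. Fix the history at the start of round $\ell+1$, and call the unmatched tails and heads *free*. Constants may now depend on $r,\delta,\Lambda$.

The $r$-names of a model on $\pi^{(\ell)}$ give a colouring $c$. In each class, the free tails and the free heads have the same colour frequencies $\hat q$. For a function $0\le\varphi\le\Lambda/n_\kappa$ on the free tails, or on the free heads, of a class, put
$$\mathrm{disc}(\varphi)=\sum_{c_0}\Big|\sum_v\varphi(v)\big(1[c(v)=c_0]-\hat q(c_0)\big)\Big|.$$
For a proposing tail $v$ and a free head $w$ of its class, put
$$\varphi_{v,w}(v')=\rho_{v'}(w)1[v'<v],\qquad\theta_v(w)=\exp\Big(-\sum_{v'<v}\rho_{v'}(w)\Big).$$
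For a small $\psi>0$, call the model *balanced* if
$$\sum_v\Big(\mathrm{disc}(\rho_v)+\mathrm{disc}(\rho_v\theta_v)+\frac1{n_\kappa}\sum_w\mathrm{disc}(\varphi_{v,w})\Big)\le\psi^4N.\tag{15}$$

Take $p$ conditionally independent copies of $y$ given $x$. The tuple is admissible, with entropy $ph$. Consider an $(r,\gamma')$-model of it, with colourings $c_1,\dots,c_p$.

Let $q_\kappa$ be the true conditional law of the colour given the class. On the tails or heads of class $\kappa$, put $g_j=1[c_j=c_0]-q_\kappa(c_0)$. Let $\iota_\kappa$ be the mean of $|\langle g_j,g_{j'}\rangle|/n_\kappa$ over pairs $j\ne j'$. Since $R\to\infty$, martingale convergence gives $\sum_\kappa n_\kappa\iota_\kappa\le(O(\gamma')+o(1))N$.

By Cauchy–Schwarz, every $\varphi$ as above satisfies
$$\frac1p\sum_j|\langle\varphi,g_j\rangle|\le\Lambda\,(1/p+\iota_\kappa)^{1/2}.$$
The same bound, for the function equal to $\Lambda/n_\kappa$ on the free points, allows us to replace $q_\kappa$ by $\hat q$.

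Hence, for large $p$ and small $\gamma'$, all but at most $\psi p$ coordinates of each such tuple are balanced. Each remaining coordinate has at most $e^{O(N)}$ possible values. Applying (H$_\ell$) to the tuple, we find that whp $\pi^{(\ell)}$ has at least $e^{N(h-O(\psi))}$ balanced $(r,\gamma)$-models of $y$.

**Step 4: one round.** Let $Y$ be the assignment of $r$-names of a balanced model. By (12), the uniform completion $\pi^{(\ell)}$ joins equal colours of $Y$ with probability
$$e^{o(N)}\prod_{v\text{ free tail}}\hat q(c(v)).$$
We show that $\pi^{(\ell+1)}$ does so with at least $e^{-O(\psi N)}$ times this probability. Summing over $Y$ and using Step 3 then gives (14).

Call a colour *rare* in a class if its frequency $\hat q$ is below $\psi$. Define tilted proposals
$$\tilde\rho_v(w)=\rho_v(w)\,1[c(w)=c(v)]/\hat q(c(v)).$$
Replace $\tilde\rho_v$ by 0 if $c(v)$ is rare or if its mass exceeds 1. The first case covers $O(\psi N)$ tails. By (15), the second covers $O(\psi^3N)$ further tails.

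Let $A_v$ be the set of heads still unmatched at the turn of $v$. Put $a_v=\rho_v(A_v)$ and $\tilde a_v=\tilde\rho_v(A_v)$. Under the tilted law,
$$\tilde{\mathbb P}(w\in A_v)=\exp\Big(-\sum_{v'<v}\tilde\rho_{v'}(w)\Big)+o(1).$$
The third term of (15) therefore gives
$$\sum_v\frac1{n_\kappa}\sum_{w:\ c(w)\text{ not rare}}\big|\tilde{\mathbb P}(w\in A_v)-\theta_v(w)\big|=O(\psi^2N).$$
Using the second term of (15), both $\tilde{\mathbb E}a_v$ and $\tilde{\mathbb E}\tilde a_v$ equal $\sum_w\rho_v(w)\theta_v(w)$, up to errors that total $O(\psi N)$.

One proposal changes $a_v$ and $\tilde a_v$ by $O(1/(\psi n_\kappa))$, so their variances are $o(1)$. Thus
$$\sum_v\tilde{\mathbb E}|a_v-\tilde a_v|=O(\psi N).$$

Now compare the original and tilted laws of the accepted edges. An accepted tail contributes the likelihood ratio $\hat q(c(v))$. Any other tail of the round contributes $(1-a_v)/(1-\tilde a_v)$.

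After a tilted round, the remaining colour counts of tails and heads still agree. Since a multinomial probability is at most 1, the completion succeeds with probability at least $\prod\hat q(c(v))$, taken over the remaining tails. By Jensen's inequality, the logarithm of the overall success probability is at least
$$\sum_{v\text{ free tail}}\log\hat q(c(v))-\sum_v\tilde{\mathbb E}\Big[(1-\tilde a_v)\log\frac{1-\tilde a_v}{1-a_v}\Big].$$
Each bracket is at most $|a_v-\tilde a_v|/\delta$. This proves the comparison and completes the induction. ∎

### 4.4 The value of the game

**Lemma 4.4.** *Suppose $y$ is not admissible over $x$, and let $f_0\ge f(x)$ be real. There are $c>0$ and a neighbourhood $\mathcal O$ of $(x,y)$ such that whp at most $e^{N(f_0-c)}$ labellings $\mathbf x$ have an extension in $\mathcal O$.*

*Proof.* Write $h=h(y\mid x)$, and choose $r$ and $c$ with $\Sigma_r(y\mid x)<h-4c$. By Lemma 4.2(i), some neighbourhood $\mathcal O_1$ of $(x,y)$ whp contains the empirical laws of at most $e^{N(f_0+h-2c)}$ pairs.

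Apply Proposition 4.3 to the process $y'$ of Lemma 4.1(ii), over $(x,y)$. It gives a neighbourhood $\mathcal O$ such that whp every $\mathbf x$ with one extension in $\mathcal O$ has at least $e^{N(h-c)}$ extensions in $\mathcal O_1$. Dividing the two bounds proves the lemma. ∎

**Theorem 4.5.** *Let $\mathbf z$ be an i.i.d. labelling independent of $\pi$, and let $z$ be the corresponding i.i.d. process. Fix finite alphabets for $z,x,y$, and let $\Theta$ be a continuous function of the law of $(z,x,y)$. Then, in probability,*
$$\max_{\mathbf x}\min_{\mathbf y}\Theta(L(\mathbf z,\mathbf x,\mathbf y))\ \longrightarrow\ V:=\sup_x\ \inf_y\ \Theta(z,x,y),$$
*where $x$ ranges over processes admissible over $z$, and $y$ over processes admissible over $(z,x)$.*

*Proof.* Fix $\epsilon>0$. We have $f(z)\le H(z_1)$, and $L(\mathbf z)$ converges to the law of $z$. Whp the value taken by $\mathbf z$ has probability $e^{-NH(z_1)+o(N)}$.

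*Upper bound.* Consider any process $(z,x)$. If $x$ is not admissible over $z$, Lemma 4.4 gives a neighbourhood in which $\mathbf z$ whp has no extension. If $x$ is admissible, Proposition 4.3 gives a neighbourhood in which whp every $(\mathbf z,\mathbf x)$ has a reply with $\Theta<V+\epsilon$. By compactness, finitely many of these neighbourhoods whp contain all the laws $L(\mathbf z,\mathbf x)$.

*Lower bound.* Choose an admissible $x$ whose infimum exceeds $V-\epsilon$, and put $h=h(x\mid z)$. By Lemmas 4.1(i) and 4.2(i), $f(z,x)\le H(z_1)+h$.

The laws that extend $(z,x)$ and have $\Theta\le V-\epsilon$ form a compact set, and none of them is admissible. Cover this set by finitely many open neighbourhoods from Lemma 4.4. For some $c>0$, whp at most $e^{N(H(z_1)+h-c)}$ pairs of labellings have an extension in the cover. So for the random $\mathbf z$, whp at most $e^{N(h-c/2)}$ labellings $\mathbf x$ do.

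Proposition 4.3 supplies at least $e^{N(h-c/4)}$ labellings $\mathbf x$ with $L(\mathbf z,\mathbf x)$ in any prescribed neighbourhood of $(z,x)$. One of them has no extension in the cover. If the neighbourhood is small enough, compactness shows that every reply to it has $\Theta>V-2\epsilon$. ∎

## 5 Thresholds for random QBFs

As in [4], the *density* of the Chen–Interian model is $\nu$, where $A=\lfloor rE\rfloor$ for a fixed $r>0$ and $m=\lfloor\nu(A+E)\rfloor$. The density of the controlled model is $\rho$, where $A=\lfloor\rho E\rfloor$. Limits are taken as $E\to\infty$.

**Lemma 5.1.** *In both models, for fixed $t$, clause lengths and density, $\mathrm{val}(\Phi)/E$ converges in probability to a constant.*

*Proof.* Fix a large integer $D$. We approximate each model by a game of the kind in Theorem 4.5.

For the Chen–Interian model, take $N=A+E$. Declare each point universal with probability $p=r/(1+r)$, and existential otherwise. Each point $v$ carries $D$ potential clauses for each component. The $j$-th clause for component $i$ has random signs and the variables $vs_{i,j,1},\dots,vs_{i,j,a+e}$. It is active with probability $\nu/(Dp^a(1-p)^e)$. It is used if it is active, its first $a$ points are universal, and its other points are existential.

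For the controlled model, take $N=E$. Each pair $(v,j)$ with $j\le D$ is active with probability $\rho/D$. An active pair is a universal variable and carries its $2t$ clauses. Their existential variables are again given by separate generators.

In both cases $\mathbf z$ records the random labels, while $\mathbf x$ and $\mathbf y$ record the two assignments. Let $\Theta$ be the minimum, over components, of the density of violated clauses. By Theorem 4.5, $\mathrm{val}/N$ converges for each $D$.

Each generator is evaluated at about $O(N/D)$ active points. Its values form a sample without replacement, which can be coupled with an independent sample with $O(N/D^2)$ expected differences. There are $O(D)$ generators.

Adjust the numbers of variables and clauses by $o(N)$, and resample clauses with a repeated variable. The construction then differs from the original model in $O(N/D)+o(N)$ clauses on average. Let $D\to\infty$. ∎

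**Theorem 5.2.** *Fix an integer $t\ge1$.*

*(i) For all $a\ge1$, $e\ge3$ and $r>0$, there is $\nu_t(a,e;r)\in(0,\infty)$ such that a QBF from $t\text{-}Q(a,e;A,E;\lfloor\nu(A+E)\rfloor)$, with $A=\lfloor rE\rfloor$, is true whp if $\nu<\nu_t$ and false whp if $\nu>\nu_t$.*

*(ii) For every $k\ge4$, there is $\mu_t(k)\in(0,\infty)$ such that a QBF from $t\text{-}Q^{ctd}(k,\lfloor\rho E\rfloor,E)$ is true whp if $\rho<\mu_t$ and false whp if $\rho>\mu_t$.*

*At each fixed density above the threshold, $\mathrm{val}(\Phi)=\Omega(E)$ whp.*

*Proof.* The limit in Lemma 5.1 is nondecreasing in the density. It is zero at small densities, where the existential parts of all clauses are jointly satisfiable. It is positive at large densities, by a union bound over $y$ for one fixed $x$.

Define the threshold as the infimum of the densities at which the limit is positive. The assertions above the threshold follow at once.

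Suppose that, at some density below the threshold, $\Phi$ is false with probability at least $p>0$ along a subsequence. On that event, choose $x$ for which every $F_i|x$ is unsatisfiable. Each $F_i|x$ is a set of clauses of the random $K$-CNF formula formed by the existential parts of $F_i$. So Theorem 3.6 applies to it.

Raise the density to a larger value that is still below the threshold. In the controlled model, set the new universal variables to false. For some $\delta>0$, whp each $F_i|x$ gains at least $\delta E$ fresh random clauses, independently for different $i$. By Theorem 3.6, the enlarged QBF $\Phi'$ satisfies
$$\mathbb P(\mathrm{val}(\Phi')>\eta E)\ge2^{-t}p-o(1).\tag{16}$$
This contradicts the vanishing of the limit at the larger density. ∎

For $t=1$, we obtain $\nu_l(a,e;r)=\nu_u(a,e;r)$ for $e\ge3$, and $\mu_l^{ctd}(k)=\mu_u^{ctd}(k)$ for $k\ge4$.

Theorems 3.3 and 3.4 of [4] assert that the transition region does not depend on $t$. Their proofs use the identity $q_t=1-(1-q_1)^t$ for the probability of truth. This identity is not valid, because the component that is satisfied may depend on the universal assignment. The next result shows that Theorem 3.3 of [4] is false as stated.

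**Corollary 5.3.** *Under the assumptions of Theorem 5.2,*
$$\lim_{t\to\infty}\nu_t(a,e;r)=\frac{2^a\rho(e)}{1+r},\qquad\lim_{t\to\infty}\mu_t(k)=\rho(k-1).$$
*For $a=1$ and all sufficiently large $r$, the threshold $\nu_t$ is not constant in $t$.*

*Proof.* The stated limits are the densities at which $F_i|x$, for fixed $x$, reaches the $K$-SAT threshold. They are therefore upper bounds for every $t$.

Below these densities, $\mathrm{cost}(F_i|x)$ has mean $o(E)$ for fixed $x$. By bounded differences and the independence of the components,
$$\mathbb P(\mathrm{val}(\Phi)>\eta E)\le2^Ae^{-ctE},$$
with $c>0$ independent of $t$. Fix two densities below the stated limit. The constant $\eta$ in (16), for this pair, is also independent of $t$. So for large $t$, the QBF at the lower density cannot be false whp. This proves the two limits.

Now take $a=1$ and $m=\lfloor\frac32\rho(e)E\rfloor$. For large $r$, whp at least nine tenths of the clauses of $F_1$ have a universal variable that occurs nowhere else in $F_1$. Falsifying those literals leaves an unsatisfiable formula whp. Hence $(1+r)\nu_1\le\frac32\rho(e)$, whereas $(1+r)\nu_t\to2\rho(e)$. ∎

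## 6 Random disjunctive programs

Eiter and Gottlob [16] translate ∃∀ formulas into disjunctive programs. Amendola, Ricca and Truszczynski [4, Section 4] extend the translation to several components. For each QBF $\Phi$ considered here, they obtain a program that has an answer set if and only if $\Phi$ is false. Their models $t\text{-}D_{dlp}$ and $t\text{-}D^{ctd}_{dlp}$ are the images of the two QBF models under this translation. Theorem 5.2 therefore gives the following.

**Corollary 6.1.** *Under the assumptions of Theorem 5.2, a program from $t\text{-}D_{dlp}$ or $t\text{-}D^{ctd}_{dlp}$ whp has no answer set at any fixed density below $\nu_t$ or $\mu_t$, respectively. At any fixed density above that value, it whp has an answer set.*

## 7 Conclusions

With at least three existential literals per clause, the Chen–Interian and controlled models have sharp thresholds that do not depend on the size of the instance. The same holds for their versions with a fixed number of components, and for the derived disjunctive programs. Each threshold is also the density at which the universal player starts to force a linear number of violated clauses.

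Our proof describes the thresholds through an infinite-dimensional variational problem, and it does not give their numerical values. In particular, we have not verified the experimental estimate $\mu_1(4)\approx2.37$ from [4]. We also leave open the width of the transition window, and whether the thresholds increase strictly with every added component.
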